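# Searching for a Shoreline of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ship with unknown orientation must leave an unknown convex ocean in $\mathbb R^d$. We compare its path with the best path of a captain who knows the ocean and the starting point, but not the orientation. For the min-max criterion, the least possible ratio has order $\sqrt d$. A logarithmic spiral built from odd harmonics attains this order (after projection, if $d$ is odd). For the min-mean criterion, the planar spiral of Finch and Zhu has ratio below $25$ in every dimension. For the $L^p$ norm of the escape time, the least ratio is $1+\sqrt{\min(p,d^2)/d}$, up to constants and powers of $\ln d$.

---

A fog-bound captain wants to reach land, and has neither chart nor compass. All that is known is that the water occupies a convex region. How much longer must the voyage be for want of the chart?

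Finch & Zhu [3] treat a straight shore in the plane. They compute the best logarithmic spiral for the worst direction (min-max) and for a random direction (min-mean), and they ask what should replace the spiral in space. Temerev [15] has given a computer-assisted proof that their min-max spiral is optimal among all paths. For a hyperplane in $\mathbb R^d$, the min-max pathlength is of order $d^{3/2}$ times the distance; see [1] for the upper bound and Nazarov's argument in [4] for the lower bound. Koch [8] studies higher-dimensional spirals for that problem.

Other shapes lead to Bellman's forest problem [2], where optimal paths are known only in special cases. Langetepe & Kübel [9], following an idea of Kirkpatrick [7], consider an unknown star-shaped region in the plane. They show that a spiral is within a factor $3.32$ of an informed path consisting of a segment and a circular arc. We adopt their form of comparison for convex regions, but allow every dimension and every informed path.

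Let $d\ge2$. An **ocean** is an open convex set $K\ne\mathbb R^d$ containing $0$. A **path** is a 1-Lipschitz map $\gamma:[0,\infty)\to\mathbb R^d$ with $\gamma(0)=0$. For a uniformly random rotation $U\in SO(d)$, the escape time is
$$T(\gamma,K)=\inf\{t:U\gamma(t)\notin K\}.$$
For $1\le p\le\infty$, define
$$\rho_p(\Gamma)=\sup_K\frac{\|T(\Gamma,K)\|_p}{\inf_\gamma\|T(\gamma,K)\|_p},\qquad \rho_p(d)=\inf_\Gamma\rho_p(\Gamma).$$
Thus $\gamma$ may depend on $K$, whereas $\Gamma$ may not. The case $p=1$ is min-mean. The case $p=\infty$ is min-max, since each set $\{U:T>t\}$ is open. We prove that
$$c\sqrt d\le\rho_\infty(d)\le600\sqrt d,\qquad\rho_1(d)<25,$$
and that, with $\omega(p)=\sqrt{\min(p,d^2)/d}$,
$$\frac{c\,\omega(p)}{\ln d}\le\rho_p(d)\le C\left(\ln^5d+\omega(p)\ln^3d\right).$$
Up to logarithmic factors, then, the chart is of no use until $p$ reaches $d$, and it acquires its full value at $p=d^2$. One explicit spiral gives the last upper bound for all $p$ at once. The factor $\sqrt d$ is due to the unknown shape: for half-spaces alone, the min-max ratio is bounded by [1, 4]. We do not determine the best constants or the correct powers of $\ln d$.

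Throughout, $c,C,C_1,\dots$ are positive absolute constants, and the unnumbered ones may change from line to line. We write $|\cdot|$ for Euclidean length and $g$ for a standard Gaussian vector in $\mathbb R^d$.

## 1. Convex Setting: Min-Max

Fix $s>0$ and let $D=\lceil d/2\rceil$. Consider the closed curve
$$z(\theta)=\left(n^{-s}\cos((2n-1)\theta),\ n^{-s}\sin((2n-1)\theta)\right)_{n=1}^{D},$$
with the last coordinate deleted if $d$ is odd. Let $\Gamma_s$ be the spiral $e^{\theta/2\pi}z(\theta)$, $-\infty<\theta<\infty$, traversed from the origin at unit speed. Put
$$S^2=\sum_{n=1}^Dn^{2-2s},\qquad |x|_s^2=2\sum_{i=1}^di^{2s}x_i^2.$$

We need four lemmas. The first is a dyadic decomposition of the kind used in [4]; see also [6] for related estimates. The third is standard, and the fourth is Maurey's [13].

**Lemma 1.** *For every path $\gamma$ there are $V\in SO(d)$ and sets $X_1,X_2,\ldots$ such that each point of $V\gamma[0,1]$ is a sum $\sum_j x_j$ with $x_j\in X_j$. The set $X_j$ has at most $2^j$ elements. Each has length at most $2^{-j}$ and vanishes beyond the first $2^j$ coordinates.*

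**Lemma 2.** *The convex hull of $z$ contains $\{x:|x|_s\le1\}$. If an ocean $K$ contains $U\Gamma_s[0,t]$, then $K\cap(-K)$ contains the curve $\lambda Uz$, where $\lambda=t/(4\pi eS)$.*

**Lemma 3.** *Let $1\le k\le d$ and $0<\eta\le1$. Let $\mathcal S_k$ be the set of matrices formed by the first $k$ rows of a rotation. In operator norm, $\mathcal S_k$ has an $\eta$-net of size at most $(3/\eta)^{dk}$, and each closed $\eta$-ball in $\mathcal S_k$ has invariant probability at least $(\eta/3)^{dk}$.*

**Lemma 4.** *Let $Y$ consist of at most $N$ vectors of length at most $r$, and let $0<a\le N$. Then $\operatorname{conv}(\pm Y)$ lies within distance $r\sqrt{2/a}$ of a set of at most $(3eN/a)^a$ points.*

**Proof of Lemma 1.** Let $X_j$ consist of $0$ and the vectors
$$\gamma((2i+1)2^{-j})-\gamma(2i\,2^{-j}),\qquad0\le i<2^{j-1}.$$
A binary expansion of $t$ expresses $\gamma(t)$ as the required sum. The spans of $X_1\cup\dots\cup X_j$ are nested and have dimension below $2^j$. One rotation carries all of them to initial coordinate subspaces. ∎

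**Proof of Lemma 2.** We have $z(\theta+\pi)=-z(\theta)$. Hence the maximum of $\langle z(\theta),u\rangle$ is at least its root mean square, which is at least $(\frac12\sum i^{-2s}u_i^2)^{1/2}$. This is the support function of $\{|x|_s\le1\}$, so the first claim follows.

Since $(2\pi)^{-2}+(2n-1)^2\le4n^2$, the arclength of the spiral up to $\Theta$ is at most $4\pi Se^{\Theta/2\pi}$. Choose $\Theta$ to make this bound equal $t$. Then $K$ contains $0$ and the points $e^{\theta/2\pi}Uz(\theta)$ for $\Theta-2\pi\le\theta\le\Theta$. In this range $e^{\theta/2\pi}\ge\lambda$. Convexity of $K$ and symmetry of $z$ finish the proof. ∎

**Proof of Lemma 3.** The set $\mathcal S_k$ lies in the unit ball of a normed space of dimension $dk$. By comparison of volumes, a maximal $\eta$-separated subset has at most $(1+2/\eta)^{dk}$ points. Right multiplication by rotations is transitive and isometric, so all $\eta$-balls have the same probability. ∎

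**Proof of Lemma 4.** If $a<1$, use $\{0\}$. Otherwise let $n=\lfloor a\rfloor\ge a/2$. A point of the hull is the mean of a random element of $\pm Y$. An average of $n$ independent copies has mean square error at most $r^2/n$. The number of possible averages is at most
$$\binom{2N+n-1}{n}\le(3eN/n)^n\le(3eN/a)^a.\qquad∎$$

Lemma 2 shows in particular that, for every path $\gamma$,
$$T(\Gamma_s,K)\le CSd^s\operatorname{dist}(0,\partial K),\qquad T(\gamma,K)\ge\operatorname{dist}(0,\partial K).\tag{1}$$
The denominator in the definition of $\rho_p$ is therefore positive and finite. Note also that replacing $\gamma$ by $V\gamma$ does not change the distribution of $T$.

**Theorem 5.** *The spiral $\Gamma_{5/4}$ satisfies $\rho_\infty(\Gamma_{5/4})\le600\sqrt d$.*

**Proof of Theorem 5.** Here $S^2\le2\sqrt d$. For any path $\gamma$ and any $t\le1$, Lemma 1 gives
$$|V\gamma(t)|_{5/4}\le\sqrt2\sum_{j\ge1}2^{-j}\min(2^j,d)^{5/4}\le\sqrt2\left(\frac1{1-2^{-1/4}}+2\right)d^{1/4}<12d^{1/4}.$$
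Suppose that $U\Gamma_{5/4}[0,t]\subset K$ for some $U$ and some $t>0$. By Lemma 2, $K$ contains $U\{|x|_{5/4}\le\lambda\}$. After rescaling, the last display shows that $K$ contains a rotated copy of the initial piece of any path, up to length
$$\frac{\lambda}{12d^{1/4}}\ge\frac{t}{48\sqrt2\,\pi e\sqrt d}>\frac t{600\sqrt d}.$$
Let $t$ increase to $\|T(\Gamma_{5/4},K)\|_\infty$. ∎

For the lower bound, we build an ocean around the given path and escape from it by random sorties. The union bound over rotations is Gluskin's method [5]. The parameter $k$ will be used again in Section 3.

**Theorem 6.** *Let $d\ge4$, let $k$ be an integer with $\ln d\le k\le d/2$, and put $\Lambda=\ln(ed/k)$. For every path $\Gamma$ there is a centrally symmetric ocean $K$ such that*
$$\mathbb P\left(T(\Gamma,K)>1\right)\ge e^{-5dk\ln d},$$
*although some curve of length at most $C\sqrt{\Lambda/k}$ leaves $K$ from every starting point and in every orientation. Consequently $\rho_\infty(d)\ge c\sqrt d$ for all $d\ge2$.*

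**Proof of Theorem 6.** Apply Lemma 1 to $\Gamma$. We may assume $V=I$.

*A small projection.* Choose $Q\in\mathcal S_k$ uniformly among the matrices whose rows are supported on the last $\lceil d/2\rceil$ coordinates. Then $QX_j=\{0\}$ whenever $2^j\le d/2$. The usual tail bound for a random projection gives, for each fixed $x$,
$$\mathbb P\left(|Qx|>C\sqrt{k/d}\,|x|\right)\le e^{-3k}\le d^{-3}.$$
The sets $X_j$ with $2^j\le d^2$ have fewer than $2d^2$ elements altogether. We can thus fix $Q$ so that $|Qx|\le C\sqrt{k/d}\,|x|$ for all of them.

Define $J$ by $d/2<2^J\le d$. For $i\ge0$ with $2^{J+i}\le d^2$, apply Lemma 4 to $QX_{J+i}$ with
$$N=2^id,\qquad r=C\sqrt k\,d^{-3/2}2^{-i},\qquad a=2^{-i}k/\Lambda.$$
The error is at most $Cd^{-3/2}\sqrt\Lambda\,2^{-i/2}$. The logarithm of the number of points is at most
$$\frac{2^{-i}k}{\Lambda}\ln\frac{3e\,4^id\Lambda}{k}\le Ck(1+i)2^{-i}.$$
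Both bounds are summable over $i$. The levels with $2^j>d^2$ contribute a vector of length at most $2d^{-2}$. Taking sums of the approximating points, we find that
$$Z=\operatorname{conv}(\pm Q\Gamma[0,1])$$
lies within distance $\delta=C_1d^{-3/2}\sqrt\Lambda$ of a set $\mathcal N$ of at most $e^{C_1k}$ points, where $C_1\ge1$.

*The ocean.* Let
$$K=\{x:\operatorname{dist}(Qx,Z)<\delta\}.$$
If $\|QU-Q\|_{\rm op}\le d^{-3/2}/2$, then $U\Gamma[0,1]\subset K$. By Lemma 3 this event has probability at least $(d^{-3/2}/6)^{dk}\ge e^{-5dk\ln d}$.

*The escape.* Let $\eta$ be a small absolute constant, and put $\sigma=\delta/(\eta\sqrt k)$. Let $x_1,\dots,x_{4d}$ be the columns of $\sigma G$, where $G$ is a $d\times4d$ standard Gaussian matrix. Since $\mathbb E\|G\|_{\rm op}\le3\sqrt d$, we have $\|G\|_{\rm op}\le7\sqrt d$ with probability above $1/2$.

Suppose that this holds and that some orthogonal $U$ takes every $x_i$ into $K$. Choose $R$ in a fixed $\eta$-net of $\mathcal S_k$ with $\|QU-R\|_{\rm op}\le\eta$. Then
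$$\sum_i|(QU-R)x_i|^2\le k\eta^2\sigma^2\|G\|_{\rm op}^2\le49\delta^2d.$$
At least $3d$ indices therefore have $|(QU-R)x_i|\le7\delta$, and for these $\operatorname{dist}(Rx_i,\mathcal N)\le9\delta$.

For fixed $R$, the vectors $Rx_i/\sigma$ are independent standard Gaussians in $\mathbb R^k$. A ball of radius $b\sqrt k$ has Gaussian measure at most $(b\sqrt e)^k$, by its volume. Hence each index satisfies $\operatorname{dist}(Rx_i,\mathcal N)\le9\delta$ with probability at most $(C_2\eta)^k$. The probability that some $R$ in the net has $3d$ such indices is at most
$$(3/\eta)^{dk}\,2^{4d}\,(C_2\eta)^{3dk}\le(48C_2^3\eta^2)^{dk}<\tfrac12$$
when $\eta$ is small enough.

It follows that there are $4d$ vectors $x_i$, of length at most $7\sigma\sqrt d$, which no orthogonal map takes into $K$ simultaneously. Visit all the points $\pm x_i$, returning to the origin after each. The total length is at most $112\sigma d^{3/2}\le C\sqrt{\Lambda/k}$. If all the points $y\pm Ux_i$ belonged to $K$, then symmetry and convexity would put every $Ux_i$ in $K$. So this curve escapes from every starting point $y$.

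For the last assertion take $k=\lfloor d/2\rfloor$. When $d<4$, use $\rho_\infty(d)\ge1$. ∎

## 2. Convex Setting: Min-Mean

For the mean, two coordinates suffice. Let $\Gamma_*$ be the planar spiral $r=e^{\kappa\theta}$ with $\kappa=0.3732051316\ldots$, placed in the first two coordinates of $\mathbb R^d$. By [3, Theorem 7], its mean arclength to a line in its plane, at distance $R$ and in a uniform direction, is $7.0321857865\ldots R$.

We also use the S-inequality of Latała & Oleszkiewicz [10]. It says that if a symmetric convex set $A$ and a symmetric slab $B$ have equal Gaussian measure, then $tA$ has at least the measure of $tB$ for every $t\ge1$.

**Theorem 7.** *In every dimension $d\ge2$,*
$$\rho_1(\Gamma_*)\le2\sqrt\pi\cdot7.0322<25.$$

**Proof of Theorem 7.** Write $K=\{f<1\}$, where $f\ge0$ is the Minkowski functional of $K$. Let $\mu>0$ be the mean of $f$ on the unit sphere.

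If a path $\gamma$ has escaped by time $t$, sublinearity gives $\int_0^tf(U\gamma'(s))\,ds\ge1$. This integral has mean at most $t\mu$. Thus $\mathbb P(T\le t)\le t\mu$, and
$$\mathbb E\,T(\gamma,K)\ge\frac1{2\mu}.\tag{2}$$

Let $\Pi$ be the plane of $U\Gamma_*$, and let $b$ be the maximum of $f$ on its unit circle. The section $K\cap\Pi$ lies in a half plane whose edge is at distance $1/b$. Conditionally on $\Pi$, the spiral is uniformly rotated within it. Therefore
$$\mathbb E\,T(\Gamma_*,K)\le7.0322\,\mathbb E(1/b).\tag{3}$$

Consider the seminorm $N(x)=\max(f(x),f(-x))$, and put $\sigma^2=\mathbb EN(g)^2\ge d\mu^2$. Let $\xi$ be a standard normal variable. By the S-inequality, once
$$\mathbb P(N(g)\le t)\ge\mathbb P(\sigma|\xi|\le t)$$
holds at some $t>0$, it holds at all larger $t$. The variables $N(g)^2$ and $\sigma^2\xi^2$ have equal means. The single-crossing criterion for convex order now gives
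$$\mathbb E\Phi(N(g)^2)\le\mathbb E\Phi(\sigma^2\xi^2)$$
for every convex $\Phi$. Applying this to two independent copies in turn, we obtain
$$\mathbb E\left(N(g_1)^2+N(g_2)^2\right)^{-1/2}\le\frac1\sigma\,\mathbb E(\xi_1^2+\xi_2^2)^{-1/2}=\frac{\sqrt{\pi/2}}{\sigma}.$$

We may realize $\Pi$ as the span of $g_1$ and $g_2$. It is then independent of $|g_1|^2+|g_2|^2$, and $N(g_i)\le b|g_i|$. By Jensen's inequality, the left side above is at least $\mathbb E(1/b)/\sqrt{2d}$. Hence $\mathbb E(1/b)\le\sqrt\pi/\mu$. Combine this with (2) and (3). ∎

## 3. Convex Setting: Intermediate Moments

Now take $s=3/2$ and write $L=\ln d$, so that $S\le C\sqrt L$. We must show that if the spiral stays at sea on a set of rotations of very small measure, then every sufficiently short path stays at sea on a set that is not too small.

For a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $h$, and a $d\times d$ matrix $A$, put
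$$\ell(A)=(\mathbb E\|Ag\|^2)^{1/2}.$$
This is a norm on matrices, and $\ell(AB)\le\ell(A)\|B\|_{\rm op}$. We quote three further facts.

- *Gaussian moments* [14]. For $r\ge2$, we have $(\mathbb E\|Ag\|^r)^{1/r}\le C\sqrt r\,\ell(A)$.
- *Pisier's inequality* [14, Chapters 2–3]. For every matrix $B$,
$$\mathbb E\,h(Bg)\le C_3L\,\sup\{\operatorname{tr}(B^{\mathsf T}A):\ell(A)\le1\}.\tag{4}$$
- *Concentration* [11, Chapter 5]. If $d\ge3$ and $F$ is 1-Lipschitz on $SO(d)$ for the Hilbert–Schmidt norm, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cdt^2}$.

In the next two lemmas, assume that $d\ge8$ and $q\ge1$, and that the norm satisfies
$$\mathbb P(\mathcal E)\ge e^{-q},\qquad\text{where }\mathcal E=\{U:\|Uz(\theta)\|\le1\text{ for all }\theta\}.\tag{5}$$
Fix $U_0\in\mathcal E$. By Lemma 2,
$$\|U_0x\|\le|x|_{3/2},\qquad\|x\|\le\sqrt2\,d^{3/2}|x|.\tag{6}$$
Let $P_E$ denote orthogonal projection onto $E$. Our use of (4) to find a large subspace is in the spirit of Milman & Pisier [12].

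**Lemma 8.** *For each integer $1\le m\le d/2$ there is a subspace $E_m$ such that*
$$\operatorname{codim}E_m\le C_4\,q/m,\qquad\ell(P_{E_m})\le Cm\sqrt d\,L.$$

**Lemma 9.** *Let $M\ge2$ be a power of two, and let $\gamma$ be any path. With probability at least $\frac12\exp(-CqL^2/M)$,*
$$\max_{t\le1}\|U\gamma(t)\|\le CM\left(L^{5/2}+L^{1/2}\omega(q)\right).$$

**Proof of Lemma 8.** We first show that every symmetric matrix $B$ with $0\le B\le I$ satisfies
$$\operatorname{tr}B\ge C_5\,q/m\quad\Longrightarrow\quad\mathbb E\,h(Bg)\ge\frac{\operatorname{tr}B}{16m\sqrt d}.\tag{7}$$

Let $P$ project onto the first $2m$ coordinates. Form $v(\theta)$ from $Pz(\theta)$ by replacing each amplitude $n^{-3/2}$ with $n^{3/2}$. Then $|v(\theta)|\le m^2$, and the average of $v(\theta)z(\theta)^{\mathsf T}$ over a period is $P/2$. Define
$$H(U)=\frac1{2\pi}\int_0^{2\pi}h(BUv(\theta))\,d\theta,\qquad F(U)=\|B^{1/2}UP\|_{\rm HS}.$$
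For every $U'\in\mathcal E$,
$$H(U)\ge\frac1{2\pi}\int_0^{2\pi}\langle BUv,U'z\rangle\,d\theta=\tfrac12\langle B^{1/2}UP,B^{1/2}U'P\rangle_{\rm HS}.$$
It follows that
$$H(U)\ge\tfrac12F(U)\left(F(U)-\operatorname{dist}_{\rm HS}(U,\mathcal E)\right).$$

The function $F$ is 1-Lipschitz, with mean square $\tau^2=2m\operatorname{tr}B/d$. By concentration and (5), each of the inequalities
$$F(U)\ge\tau-C/\sqrt d,\qquad\operatorname{dist}_{\rm HS}(U,\mathcal E)\le C\sqrt{q/d}$$
holds with probability at least $3/4$. If $C_5$ is large enough, they imply $F\ge3\tau/4$ and $\operatorname{dist}_{\rm HS}(U,\mathcal E)\le\tau/4$. Thus $H\ge\tau^2/8$ with probability at least $1/2$, so $\mathbb EH\ge\tau^2/16$. On the other hand, $\mathbb E|g|\ge\sqrt d/2$ gives
$$\mathbb EH\le\frac{2m^2}{\sqrt d}\,\mathbb E\,h(Bg).$$
This proves (7).

Next let $R=32C_3m\sqrt d\,L$. Let $A$ be the matrix nearest to $I$, in Hilbert–Schmidt distance, subject to $\ell(A)\le R$. Form $A'$ from $(AA^{\mathsf T})^{1/2}$ by lowering all eigenvalues above $1$ to $1$. Then $A'$ is $A$ times a contraction, so $\ell(A')\le R$. If $s_i$ are the singular values of $A$, then
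$$\|I-A\|_{\rm HS}^2\ge\sum_i(1-s_i)^2\ge\|I-A'\|_{\rm HS}^2.$$
Uniqueness of the nearest point gives $A=A'$, and so $0\le A\le I$.

Put $B=I-A$. The nearest point $A$ maximizes $\operatorname{tr}(B\,\cdot)$ on $\{\ell\le R\}$. By (4),
$$\mathbb E\,h(Bg)\le\frac{C_3L\operatorname{tr}(BA)}{R}\le\frac{\operatorname{tr}B}{32m\sqrt d}.$$
In view of (7), we must have $\operatorname{tr}B<C_5q/m$.

Let $E_m$ be spanned by the eigenvectors of $B$ with eigenvalue at most $1/2$. Its codimension is at most $2\operatorname{tr}B$. Since $A\ge\frac12I$ on $E_m$, we have $\ell(P_{E_m})\le2R$. ∎

**Proof of Lemma 9.** Apply Lemma 1 to $\gamma$, again assuming $V=I$. We shall bias the distribution of $U$ so that the conclusion holds with probability at least $1/2$, and then bound the density of the biased distribution.

Let $k=\lfloor8C_4q/(Md)\rfloor$. If this exceeds $d/4$, reset $k=d$. In either case
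$$k\le\min\left(d,\ Cq/(Md)\right).$$
Let $N$ be the largest power of two with $MN\le d/2$, or $0$ if there is none. Thus $N\le d/4$. For $k<n\le N$, let $H_n$ be the intersection of the spaces $E_{Mm}$ over all powers of two $m$ with $n\le m\le N$. Then
$$\operatorname{codim}H_n\le\frac{2C_4q}{Mn}<\frac d4.$$

*The biased rotation.* Put $\varepsilon=d^{-3}$ and choose the columns $u_1,\dots,u_d$ in three stages.

1. Choose the first $k$ columns from their usual distribution, conditioned to be within $\varepsilon$ of those of $U_0$ in operator norm.
2. For $k<n\le N$, let $W_n=H_n\cap\{u_1,\dots,u_{n-1}\}^\perp$. Its dimension is at least $d/2$. Choose $u_n$ uniformly among the unit vectors that are orthogonal to the earlier columns and within $\varepsilon$ of $W_n$. Write $w_n=P_{W_n}u_n$.
3. Complete the matrix uniformly to an element of $SO(d)$.

By Lemma 3, the condition in stage 1 has probability at least $(\varepsilon/3)^{dk}$.

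In stage 2, let $a$ be the codimension of $W_n$ in $\{u_1,\dots,u_{n-1}\}^\perp$, so that $a\le\operatorname{codim}H_n$. If $a>0$, then before conditioning $|u_n-w_n|^2$ has density proportional to
$$y^{a/2-1}(1-y)^{\dim W_n/2-1},\qquad0<y<1.$$
The second factor is nonincreasing, so the condition has probability at least $\varepsilon^a$. This also holds when $a=0$.

The biased distribution therefore has density at most
$$(3/\varepsilon)^{dk}\prod_{k<n\le N}\varepsilon^{-2C_4q/(Mn)}\le\exp(CqL^2/M)\tag{8}$$
with respect to the uniform distribution.

*Decomposition.* For $x\in X_j$, let $x'$ be its projection onto the first $k$ coordinates. Write
$$Ux=U_0x'+y(x)+y'(x)+e(x),$$
where
$$y(x)=\sum_{k<n\le N}x_nw_n,\qquad y'(x)=\sum_{n>\max(k,N)}x_nu_n.$$
The remainder satisfies $|e(x)|\le(1+\sqrt d)\varepsilon|x|$. By (6),
$$\sum_j\max_{x\in X_j}\left(\|U_0x'\|+\|e(x)\|\right)\le C+C\sum_j2^{-j}\min(2^j,k)^{3/2}\le C(1+\omega(q)).\tag{9}$$

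*A Gaussian comparison.* Let $W\subset E$ be subspaces with $\dim W\ge d/2$. Let $w$ be a rotationally symmetric random vector in $W$ with $|w|\le1$. Then, for every convex $\Phi$,
$$\mathbb E\Phi(w)\le\mathbb E\Phi\left(3P_Eg/\sqrt d\right).\tag{10}$$
To see this, let $u$ be uniform on the unit sphere of $W$. The function $t\mapsto\mathbb E\Phi(tu)$ is even and convex, hence nondecreasing for $t\ge0$. Since $\mathbb E|P_Wg|\ge\sqrt d/3$, Jensen's inequality gives (10) with $W$ in place of $E$. Adding the independent centered vector $3(P_E-P_W)g/\sqrt d$ can only increase the expectation.

*The term $y$.* This term vanishes if $N=0$. Otherwise put $m=\min(2^j,N)$. Every $w_n$ occurring in $y(x)$ lies in $E_{Mm}$. Given the earlier columns, it is rotationally symmetric in $W_n$. Use (10) to replace the $w_n$ by independent Gaussian vectors, starting with the last. For $r\ge2$ this yields
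$$\left(\mathbb E\|y(x)\|^r\right)^{1/r}\le\frac{C\sqrt r\,|x|}{\sqrt d}\,\ell(P_{E_{Mm}})\le C\sqrt r\,ML\min(1,2^{-j}d).$$
Take $r=j+1$. Since $X_j$ has at most $2^j$ elements, passing to the maximum costs a factor of at most $2$. Hence
$$\sum_j\mathbb E\max_{x\in X_j}\|y(x)\|\le CML\sum_j\sqrt j\,\min(1,2^{-j}d)\le CML^{5/2}.\tag{11}$$

*The term $y'$.* This term vanishes unless $k\le d/4$ and $2^j>d/(2M)$. Given stages 1 and 2, it is uniform on a sphere of radius at most $|x|$, in a subspace of dimension at least $d/2$. So (10) applies with $E=\mathbb R^d$.

Split $\mathbb R^d$ into $E_{\lfloor d/2\rfloor}$ and its orthogonal complement, whose dimension is at most $\min(d,Cq/d)$. Lemma 8 and (6) give
$$\ell(I)\le Cd^{3/2}(L+\omega(q)).$$
Taking moments as before, we obtain
$$\sum_j\mathbb E\max_{x\in X_j}\|y'(x)\|\le Cd\,(L+\omega(q))\sum_{2^j>d/(2M)}\sqrt j\,2^{-j}\le CM\sqrt L\,(L+\omega(q)).\tag{12}$$

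Add (9), (11) and (12), and apply Markov's inequality. The asserted bound holds with biased probability at least $1/2$. Now use (8). ∎

**Theorem 10.** *For all $d\ge2$ and $1\le p\le\infty$,*
$$\frac{c\,\omega(p)}{\ln d}\le\rho_p(d)\le\rho_p(\Gamma_{3/2})\le C\left(\ln^5d+\omega(p)\ln^3d\right).$$

**Proof of Theorem 10.** For $d<8$, both bounds follow from (1) and $\rho_p(d)\ge1$. Assume $d\ge8$.

For the lower bound, put $k=\lfloor\min(p,d^2)/(2dL)\rfloor$. If $k<L$, then $\omega(p)\le CL$ and the bound follows from $\rho_p(d)\ge1$. Otherwise Theorem 6 gives, for every path $\Gamma$,
$$\rho_p(\Gamma)\ge c\,e^{-5dkL/p}\sqrt{\frac{k}{\ln(ed/k)}}\ge\frac{c\,\omega(p)}L.$$

For the upper bound, first let $p<\infty$. Fix an ocean $K$, and write $T=T(\Gamma_{3/2},K)$ and $A=\|T\|_p$. By (1), $0<A<\infty$. There is an integer $n\ge0$ such that
$$\mathbb P(T>2^nA/4)\ge4^{-(n+1)p}.$$
Indeed, if there were none, we would have
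$$\mathbb ET^p\le(A/4)^p\left(1+\sum_{n\ge0}2^{-(n+1)p}\right)<A^p.$$

Put $q=2(n+1)p$ and $\lambda=2^nA/(16\pi eS)$. Intersect $\lambda^{-1}(K\cap(-K))$ with an open ball about the origin that contains $z$. Let $\|\cdot\|$ be the norm whose open unit ball is this intersection. By Lemma 2, condition (5) holds.

Choose a power of two $M$ between $(n+1)L^2$ and $2(n+1)L^2$. The probability in Lemma 9 is then at least $\frac12e^{-Cp}$. Since $\omega(q)\le\sqrt{2(n+1)}\,\omega(p)$, the bound in that lemma is at most
$$\Delta=C(n+1)^{3/2}L^2\left(L^{5/2}+L^{1/2}\omega(p)\right).$$

Let $\gamma$ be any path, and put $t_0=\lambda/(2\Delta)$. Apply Lemma 9 to the path $t\mapsto\gamma(t_0t)/t_0$. With probability at least $\frac12e^{-Cp}$, every point of $U\gamma[0,t_0]$ has norm at most $\lambda/2$ and therefore lies in $K$. Thus $\|T(\gamma,K)\|_p\ge ct_0$, and
$$\frac{A}{\|T(\gamma,K)\|_p}\le C2^{-n}S\Delta\le C\left(L^5+L^3\omega(p)\right).$$
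This is the required bound. Letting $p\to\infty$, with $\gamma$ and $K$ fixed, gives the remaining case. ∎

## References

1. A. Antoniadis, R. Hoeksma, S. Kisfaludi-Bak and K. Schewior, Online search for a hyperplane in high-dimensional Euclidean space, *Inform. Process. Lett.* 177 (2022).
2. S. R. Finch and J. E. Wetzel, Lost in a forest, *Amer. Math. Monthly* 111 (2004) 645–654.
3. S. R. Finch and L.-Y. Zhu, Searching for a shoreline, arXiv:math/0501123.
4. M. Ghomi and J. Wenk, Shortest closed curve to contain a sphere in its convex hull, arXiv:2209.05988.
5. E. D. Gluskin, The diameter of the Minkowski compactum is approximately equal to $n$, *Funct. Anal. Appl.* 15 (1981) 57–58.
6. J. Håstad, S. Linusson and J. Wästlund, A smaller sleeping bag for a baby snake, *Discrete Comput. Geom.* 26 (2001) 173–181.
7. D. Kirkpatrick, Hyperbolic dovetailing, *Proc. European Symposium on Algorithms*, 2009.
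8. F. Koch, Bellman–shoreline search in arbitrary dimension: exponential vector oscillators, active memory, precession, and effective computability, arXiv:2608.29060.
9. E. Langetepe and D. Kübel, Optimal online escape path against a certificate, arXiv:1604.05972.
10. R. Latała and K. Oleszkiewicz, Gaussian measures of dilatations of convex symmetric sets, *Ann. Probab.* 27 (1999) 1922–1938.
11. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.
12. V. D. Milman and G. Pisier, Gaussian processes and mixed volumes, *Ann. Probab.* 15 (1987) 292–304.
13. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–81, École Polytechnique.
14. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, 1989.
15. A. Temerev, The logarithmic spiral is optimal for shoreline search: a computer-assisted proof, arXiv:2609.24454.
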